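# Bayes-Optimal Matrix Completion with a Sparse Prior: Exact Solution at Growing Sublinear Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study completion of an $L\times M$ matrix of rank $H$ that is the product of a standard Gaussian matrix and a matrix with i.i.d. elements from a known, centred prior with finite fourth moment. Elements are observed uniformly at random under Gaussian noise. We take the limit in which $M/L$ converges, $H\to\infty$, $H/L\to0$, and the number of observations is proportional to $HL$. We prove the replica formula for the mutual information, and obtain the Bayes-optimal completion error for all but countably many sampling rates. If a fraction $\rho$ of the second factor is nonzero, with a bounded density, the threshold for noise-stable completion is $HL+\rho HM$ observations. We also prove a sum rule for the total gain over the Gaussian model, which is small for a Laplace factor and infinite for a Bernoulli–Gaussian one. The results are information-theoretic, and no efficient algorithm is claimed.

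## 1. Introduction

*Matrix completion* (MC) asks for the missing elements of a low-rank matrix. In dictionary learning and related problems, one of the two low-rank factors is also sparse. It is natural to ask how much this additional knowledge is worth for completion.

Kawasumi and Takeda [1] examined this question for a Gaussian factor multiplied by a sparse one, using an approximate variational Bayes (VB) method. In their experiments a Laplace prior helped to identify the sparse factor, but it did not visibly improve MC. They guessed that a Bernoulli–Gaussian prior would behave similarly. They left open both this guess and the connection with statistical mechanics in the thermodynamic limit.

On the statistical mechanical side, Kabashima et al. [2] derived a replica formula for Bayes-optimal matrix factorization with general priors, following work on dictionary learning [3]. The formula was later found not to be exact when the rank is proportional to the matrix size [4]. A non-rigorous replica theory for large rank under sparse sampling is given in [5]. Rigorous results for MC with a sparse factor determine the error up to constants and logarithms [6, 7]. This precision cannot decide the question above, because for comparable $L$ and $M$ sparsity changes the number of parameters only by a constant factor.

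In this article we solve the model of [1] exactly for every growing sublinear rank, when the number of observations is of the order of the number of parameters. The dense factor is Gaussian. The other factor has any known centred prior with finite fourth moment. We do not assume that the saddle point is unique, so first-order transitions are covered.

The solution separates the two sparse priors sharply. A Laplace factor needs as many observations as a Gaussian one for noise-stable completion. A Bernoulli–Gaussian factor can be completed from fewer observations than the dimension of the set of rank-$H$ matrices. Thus the guess of [1] does not carry over to Bayes-optimal inference in this limit.

Section 2 defines the model. Section 3 states the solution and relates it to earlier work. Section 4 derives the effect of the prior on MC, and section 5 lists the remaining problems. The main theorem is proved in the appendix.

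## 2. Model

We write $\mathbb 1$ for the identity matrix, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. A scalar function of a symmetric matrix acts on its eigenvalues. Mutual information is denoted by $I$ and differential entropy by $h$.

Let $A\in\mathbb R^{L\times H}$ have i.i.d. $\mathcal N(0,1)$ elements and rows $a_l$. Let $B\in\mathbb R^{H\times M}$ have i.i.d. elements with law $P$ and columns $b_m$. Throughout, **$P$ has mean zero, variance one and finite fourth moment**. We observe

$$V=\Theta\circ(X+\sigma Z),\qquad X=AB/\sqrt H, \tag{1}$$

where $\sigma>0$ and $Z$ is standard Gaussian. The mask $\Theta$ is uniform among the 0–1 matrices with exactly $n$ ones, and is regarded as part of $V$. The matrices $A,B,Z,\Theta$ are independent. We let $L\to\infty$ with

$$M/L\to\alpha\in(0,\infty),\qquad n/(HL)\to\tau\in(0,\infty),\qquad H\to\infty,\qquad H/L\to0. \tag{2}$$

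The completion error is

$$\mathcal E_L=\mathbb E\big(x_{lm}-\mathbb E[x_{lm}\mid V]\big)^2,$$

where $(l,m)$ is a uniformly chosen missing position. No estimator, VB included, has a smaller mean squared error.

The solution involves the scalar channel $\sqrt r\,b+z$, with $b\sim P$ and $z\sim\mathcal N(0,1)$. Let $i_P(r)$ be its mutual information and $\mathrm{mmse}_P(r)$ its minimum mean squared error. Then $i_P'=\mathrm{mmse}_P/2$ [8], and $\mathrm{mmse}_P$ decreases strictly from 1 to 0. We use the Legendre pair

$$J_P(q)=\sup_{r\ge0}\Big[i_P(r)-\frac{r(1-q)}2\Big],\qquad i_P(r)=\min_{0\le q\le1}\Big[J_P(q)+\frac{r(1-q)}2\Big]. \tag{3}$$

For $q<1$ we have $J_P'(q)=r_P(q)/2$, where $\mathrm{mmse}_P(r_P(q))=1-q$. For the standard Gaussian law $\mathcal N$,

$$J_{\mathcal N}(p)=-\tfrac12\{\ln(1-p)+p\}.$$

## 3. Result of the analysis

### 3.1 Final expression of mutual information and error

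Define

$$\Phi_P(\tau)=\min_{p,q\in[0,1]}\Big[J_{\mathcal N}(p)+\alpha J_P(q)+\frac\tau2\ln\Big(1+\frac{1-pq}{\sigma^2}\Big)\Big]. \tag{4}$$

**Theorem 1.** *For the model (1) in the limit (2), the following hold.*

*(i) $I(A,B;V)/(HL)\to\Phi_P(\tau)$.*

*(ii) Let $0<\tau_-<\tau<\tau_+$, and let $(p_\pm,q_\pm)$ be any minimizers in (4) at $\tau_\pm$. Then*

$$1-p_+q_+\le\liminf\mathcal E_L\le\limsup\mathcal E_L\le1-p_-q_- .$$

*(iii) The concave function $\Phi_P$ is differentiable outside a countable set. Where it is differentiable, all minimizers give the same value $\mathcal E_P(\tau):=1-pq$, and*

$$\mathcal E_L\to\mathcal E_P(\tau),\qquad \Phi_P'(\tau)=\tfrac12\ln\big(1+\mathcal E_P(\tau)/\sigma^2\big).$$

A minimizer with $pq>0$ is an interior point, because $J_P'$ and $J_{\mathcal N}'$ diverge at 1. It therefore satisfies

$$\frac p{1-p}=\frac{\tau q}\Delta,\qquad 1-q=\mathrm{mmse}_P(r),\qquad r=\frac{\tau p}{\alpha\Delta},\qquad \Delta=\sigma^2+1-pq. \tag{5}$$

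### 3.2 Relation with earlier work

Equations (5) are the state evolution equations of [2] for a Gaussian factor and the completion channel. Theorem 1 identifies a regime in which they are exact, and says which solution is realized.

Formulas of this type have been proved for fully observed matrices of fixed rank [9], and for fully observed symmetric matrices of slowly growing rank [10]. They are also known when $A$ is given, which is compressed sensing [11, 12]. In the present problem every column is a compressed sensing problem whose measurement matrix must itself be inferred. To our knowledge, the formula has not been proved in this setting for a non-Gaussian prior.

The proof adds the rows of $V$ one at a time. It builds on interpolation with Gaussian side information [13] and on the contact-point argument of the Hamilton–Jacobi approach [14]. It also uses pinning [15, 16] and the Gaussianity of random projections [17]. Lemma 8 is a variant of the Zamir–Feder inequality [18], proved by the method of [19].

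The additional difficulty here is that different columns, and different directions in $\mathbb R^H$, could lie in different phases. We therefore give each column its own matrix of side information. At a contact point, we bound the posterior covariance from below simultaneously over all sets of columns and all test matrices. Specifying a set and a test matrix costs $O(M+H^2)$ bits. This is negligible compared with $HM$ precisely when $1\ll H\ll M$.

## 4. Effect of the prior on completion

### 4.1 Result 1: dependence on the fraction of nonzero elements

**Corollary 2.** *Let $P=(1-\rho)\delta_0+\rho P_c$, where $0<\rho\le1$ and $P_c$ has a bounded density. Put $\tau_c=1+\alpha\rho$, and let $0<\sigma\le1$. In the limit (2):*

*(a) If $\tau>\tau_c$, then $\limsup\mathcal E_L\le\kappa\sigma^2$ with $\kappa$ independent of $\sigma$. For noiseless observations, $\mathcal E_L\to0$.*

*(b) If $\tau<\tau_c$, then $\liminf\mathcal E_L\ge c>0$ with $c$ independent of $\sigma$.*

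*(c) For the Bernoulli–Gaussian prior, with $P_c=\mathcal N(0,1/\rho)$ and $\rho<1$, the constant $c$ can also be chosen independent of $\tau<\tau_c$. Hence the small-noise limit of the error jumps at $\tau_c$.*

*Proof.* By Theorem 1(ii), it suffices to bound $e=1-pq$ at every minimizer.

Revealing whether $b=0$ changes $i_P$ by at most $\ln2$. For $b\sim P_c$, the entropy $h(\sqrt r b+z)$ lies between $\max\{h(z),h(b)+\frac12\ln r\}$ and the Gaussian upper bound. Hence

$$i_P(r)=\tfrac\rho2\ln(1+r)+O(1),\qquad J_P(q)=-\tfrac\rho2\ln(1-q)+O(1).$$

Since $1-p\le e$ and $1-q\le e$, we have, uniformly in $\sigma$,

$$2\Phi_P(\tau)\ge\tau_c\ln(1/e)+\tau\ln(e/\sigma^2)-O(1).$$

The trial point $p=q=1-\sigma^2$ now gives $(\tau-\tau_c)\ln(e/\sigma^2)\le O(1)$. The trial point $p=q=0$ gives $(\tau_c-\tau)\ln(1/e)\le O(1)$. These prove (a) and (b). The noiseless statement follows because one can always add noise to the data.

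For (c), we may assume $pq>0$ and $\tau\le\tau_c$. Equations (5) give

$$p+\alpha r\,\mathrm{mmse}_P(r)=\frac{\tau(p+q-2pq)}\Delta\le\tau_c,\qquad 1-p\le\Delta\le\frac{\tau_c}{\alpha r}.$$

Therefore $r\,\mathrm{mmse}_P(r)-\rho\le\tau_c/(\alpha^2r)$.

Let $f_0$ be $1-\rho$ times the density of $\mathcal N(0,1)$, and let $f_1$ be $\rho$ times the density of $\mathcal N(0,1+r/\rho)$. Splitting the posterior variance according to whether $b=0$ gives

$$\mathrm{mmse}_P(r)=\frac\rho{\rho+r}+\frac r{(\rho+r)^2}\int\frac{f_0f_1}{f_0+f_1}\,y^2\,dy .$$

The range $1\le y\le2$ shows that $r\,\mathrm{mmse}_P(r)-\rho\ge c'r^{-1/2}$ for large $r$. Thus $r$ is at most some $r_1(\alpha,\rho)$, and $e\ge1-q\ge\mathrm{mmse}_P(r_1)>0$. ∎

Gaussian and Laplace factors have $\rho=1$, so both need $H(L+M)$ observations to leading order. For the aspect ratio $\alpha=2$ and the 70% zeros of one example in [1], the threshold falls from $\tau=3$ to $\tau=1.6$.

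### 4.2 Result 2: total gain over the Gaussian model

**Corollary 3.** *For every $P$ as in section 2 and every $\sigma>0$, we have $\mathcal E_P(\tau)\le\mathcal E_{\mathcal N}(\tau)$ wherever both are defined, and*

$$\frac12\int_0^\infty\ln\frac{\sigma^2+\mathcal E_{\mathcal N}(\tau)}{\sigma^2+\mathcal E_P(\tau)}\,d\tau=\alpha\,\mathrm{KL}(P\,\|\,\mathcal N).$$

*Proof.* The best linear estimator gives $\mathrm{mmse}_P\le\mathrm{mmse}_{\mathcal N}$. Hence $r_P\le r_{\mathcal N}$, and $J_{\mathcal N}-J_P$ is nondecreasing. It follows that some minimizing $q$ for $P$ is at least as large as a given minimizing $q$ for $\mathcal N$. For fixed $q$, the optimal $p$ is the unique solution of $p(\sigma^2+1-pq)/(1-p)=\tau q$, and it increases with $q$. This proves the inequality.

By Theorem 1(iii) and $\Phi_P(0)=0$, the left side of the sum rule equals $\lim_{\tau\to\infty}(\Phi_{\mathcal N}-\Phi_P)$. The difference $i_{\mathcal N}(r)-i_P(r)$ is the KL divergence of $\sqrt rb+z$ from $\mathcal N(0,1+r)$. By data processing and lower semicontinuity, it increases to $\mathrm{KL}(P\|\mathcal N)$. From (3),

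$$(i_{\mathcal N}-i_P)(r_P(q))\le J_{\mathcal N}(q)-J_P(q)\le\mathrm{KL}(P\|\mathcal N),$$

so the middle term tends to $\mathrm{KL}(P\|\mathcal N)$ as $q\to1$. If $q_{\mathcal N}$ is a Gaussian minimizer, then

$$\alpha(J_{\mathcal N}-J_P)(q_{\mathcal N})\le\Phi_{\mathcal N}-\Phi_P\le\alpha\,\mathrm{KL}(P\|\mathcal N).$$

Finally $q_{\mathcal N}\to1$, since the trial point $p=q=1-1/\tau$ gives $\Phi_{\mathcal N}=O(\ln\tau)$. ∎

For the Laplace law the divergence is $\frac12\ln(\pi/e)\approx0.072$. For the Bernoulli–Gaussian law it is infinite.

## 5. Summary and discussion

We obtained the mutual information and the Bayes-optimal error of MC for a Gaussian factor times an i.i.d. factor, in the limit (2). The total benefit of the prior is proportional to its KL divergence from the Gaussian law. A Laplace shape gives a small benefit and leaves the threshold unchanged. Exact zeros lower the threshold by one observation per zero, to leading order.

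Our theorem assumes that inference uses the true prior. It therefore does not describe the experiment of [1], in which a Laplace prior was applied to data with exact zeros, at rank 5 and with 90% of the elements observed. An exact treatment of mismatched priors and of the VB approximation remains open, as does the case of non-Gaussian $A$.

We have also not shown that the optimal error can be reached in polynomial time. The jump in Corollary 2(c) suggests a computationally hard region above $\tau_c$, as in compressed sensing.

## Appendix A. Proof of Theorem 1

### A.1 Standard facts

Put $N=HM$, and write $\mathrm{Av}_m$ for the average over $m=1,\dots,M$.

**(F1)** [8, 20] Suppose that $R^{1/2}b+z$ is observed in addition to other data, where $R\succeq0$ and $z$ is independent standard Gaussian noise. The mutual information is concave in $R$, with gradient $\frac12\mathbb E\,\mathrm{Cov}$, where $\mathrm{Cov}$ is the posterior covariance of $b$. The matrix $\mathbb E\,\mathrm{Cov}$ is nonincreasing in $R$. Along $R+r\mathbb 1$,

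$$\frac d{dr}\mathbb E\operatorname{tr}\mathrm{Cov}=-\mathbb E\|\mathrm{Cov}\|_F^2 .$$

Independent observations with matrices $R$ and $S$ are equivalent to one with $R+S$.

**(F2)** One observed element with noise variance at least $\sigma^2$ adds between $0$ and $\frac12\ln(1+\sigma^{-2})$ to the mutual information.

**(F3)** Marton's inequality [21] states that a law $\nu$ and a product law $\mu$ on $k$ coordinates can be coupled so that the expected number of differing coordinates is at most $\sqrt{k\,\mathrm{KL}(\nu\|\mu)/2}$.

We use it as follows. Let $\xi$ have $O(N)$ independent coordinates, and let $U$ take $e^{o(N)}$ values. Apply the inequality to the law of $\xi$ given $U$, and use $I(\xi;U)=o(N)$. This yields a copy $\xi'$ of $\xi$ that is independent of $U$ and differs from $\xi$ in $o(N)$ coordinates on average. If the coordinates have bounded eighth moments, Cauchy–Schwarz gives $\mathbb E\sum_j|\xi_j-\xi_j'|^k=o(N)$ for $k=2,4$.

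### A.2 Reductions

To compute the error we need two noise levels. Suppose that $\tau_1HL+o(N)$ elements are observed with variance $\sigma^2$, and a further $\tau_2HL+o(N)$ with a fixed variance $s^2\ge\sigma^2$. Here $\tau_1>0$ and $\tau_2\ge0$. On $[0,1+\sigma^2/2]$ define

$$g(x)=\frac{\tau_1}2\ln\Big(1+\frac{1-x}{\sigma^2}\Big)+\frac{\tau_2}2\ln\Big(1+\frac{1-x}{s^2}\Big),\qquad \Gamma(q)=\min_{0\le p<1}[J_{\mathcal N}(p)+g(pq)].$$

Both functions are concave, nonincreasing and Lipschitz.

**Proposition 4.** *In this model, $I(A,B;V)/(HL)\to\min_{0\le q\le1}[\alpha J_P(q)+\Gamma(q)]$.*

The case $\tau_2=0$ is Theorem 1(i).

Put $\Gamma^*(\gamma)=\max_{0\le q\le1}[\Gamma(q)-\gamma(1-q)/2]$, and let $\gamma_0$ be twice the Lipschitz constant of $\Gamma$. Concavity gives $\Gamma(q)=\min_{0\le\gamma\le\gamma_0}[\Gamma^*(\gamma)+\gamma(1-q)/2]$ on $[0,1]$. By (3), the claimed limit therefore equals

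$$\min_{0\le\gamma\le\gamma_0}[\alpha\,i_P(\gamma/\alpha)+\Gamma^*(\gamma)]. \tag{A1}$$

*Independent rows.* We may assume that each row is observed at $d=\lfloor\tau_1H\rfloor+\lfloor\tau_2H\rfloor$ independent uniform columns, with independent noises of the corresponding variances $\sigma_1^2,\dots,\sigma_d^2$. Indeed, sampling with replacement changes $O(H^2)$ observations on average, and fixing the number in each row changes $O(L\sqrt H)+o(N)$. Both numbers are $o(N)$, so (F2) applies. With $f_i(e)=\frac12\ln(1+e/\sigma_i^2)$, we have

$$\sum_{i\le d}f_i(1-x)=Hg(x)+O(1).$$

*Finite support.* Let $Y=U+z$ and $Y'=U'+z$ in $\mathbb R^k$, with independent standard Gaussian $z$, and let $\pi$ be the density of $Y$. Then $-\nabla^2\ln\pi\preceq\mathbb 1$ and $\mathbb E|\nabla\ln\pi(Y)|^2\le k$. Since $h(Y')\le-\mathbb E\ln\pi(Y')$, Taylor's formula gives

$$h(Y')-h(Y)\le\sqrt{k\,\mathbb E|U-U'|^2}+\tfrac12\mathbb E|U-U'|^2 .$$

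Couple the elements of two factors $B,B'$ independently, with mean squared difference $w^2$. Then $\mathbb E(x_{lm}-x'_{lm})^2=w^2$. Hence $I/N$ is continuous in $P$ for the quadratic Wasserstein distance, uniformly in $L$. The same holds for $i_P$ on bounded intervals, and so for (A1). In A.3–A.7 we may thus assume that $P$ has finite support.

### A.3 Information carried by a new row

Let $R=(R_1,\dots,R_M)$ consist of positive semidefinite $H\times H$ matrices. The data $\mathcal D^0$ consist of the positions and values observed in the first $t$ rows, together with $R_m^{1/2}b_m+z_m$ for all $m$.

Put $K=\lceil\sqrt{HM}\rceil$ and $\varepsilon=\sqrt{H/M}+H^{-1/2}$. The data $\mathcal D$ consist of $\mathcal D^0$ and two perturbations, whose random parameters are also revealed:

- the exact values of $k$ independently and uniformly chosen columns of $B$, where $k$ is uniform on $\{0,\dots,K-1\}$;
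- the matrix $\sqrt\zeta B+Z'$, where $\zeta$ is uniform on $[0,\varepsilon]$ and $Z'$ is standard Gaussian.

Let $I_t(R)=I(A,B;\mathcal D)$. The perturbations contribute $O(KH+\varepsilon N)=o(N)$ to it. All error terms in A.3–A.5 are uniform in $t$ and $R$.

Let $\bar b_m$ and $C_{mm'}$ be the posterior means and cross-covariances of the columns given $\mathcal D$. Put $C_m=C_{mm}$ and $c_m=\operatorname{tr}C_m/H$. Integrating (F1) over $\zeta$ gives

$$\mathbb E\sum_{m,m'}\|C_{mm'}\|_F^2\le N/\varepsilon. \tag{A2}$$

Let $m_1,\dots,m_d$ be the positions in row $t+1$, and let $\mathbb E'$ average over them with $\mathcal D$ fixed. For $T\succeq0$ define

$$G_i(T)=\Big(\mathbb 1+T+\sum_{j\le i}\frac{\bar b_{m_j}\bar b_{m_j}^{\mathsf T}}{H(\sigma_j^2+c_{m_j})}\Big)^{-1},\qquad \Lambda_i(T)=\mathbb E'\Big[-\tfrac12\ln\det G_i(T)+\sum_{j\le i}f_j(c_{m_j})\Big].$$

**Lemma 5.** $I_{t+1}(R)-I_t(R)=\mathbb E\Lambda_d(0)+o(H)$.

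*Proof.* Let $a=a_{t+1}$, and let $y\in\mathbb R^d$ be the new observations. In this proof, entropies and informations are conditional on $\mathcal D$ and on the new positions. The increment equals $h(y)-\frac12\sum_i\ln(2\pi e\sigma_i^2)$. Put

$$\Sigma_0=\mathrm{diag}(\sigma_i^2+c_{m_i}),\qquad \Sigma=\Sigma_0+(\bar b_{m_i}\cdot\bar b_{m_j}/H)_{i,j}.$$

Since $\det\Sigma=\det\Sigma_0/\det G_d(0)$, we must show that $h(y)=\frac12\mathbb E\ln\det(2\pi e\Sigma)+o(H)$.

The conditional covariance of $y$ is $\Sigma+\Xi$, where $\Xi_{ii}=0$ and $\Xi_{ij}=\operatorname{tr}C_{m_im_j}/H$ for $i\ne j$. By (A2),

$$\mathbb E\|\Xi\|_F^2\le d^2N/(\varepsilon HM^2)=o(H).$$

The matrices $\Sigma$, $\Sigma_0$, $\Sigma+\Xi$ and $\Sigma_0+\Xi$ all dominate $\sigma^2\mathbb 1$. Adding $\Xi$ therefore changes either log determinant by at most $\sqrt d\,\|\Xi\|_F/\sigma^2$, which has mean $o(H)$. The Gaussian maximum entropy bound now gives the upper bound on $h(y)$.

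For the lower bound, write $h(y)=I(a;y)+h(y\mid a)$. Because $a$ is Gaussian, $I(a;y)$ is at least its value for a jointly Gaussian pair with the same covariance. Thus

$$I(a;y)\ge\tfrac12\mathbb E[\ln\det(\Sigma+\Xi)-\ln\det(\Sigma_0+\Xi)].$$

It remains to prove

$$h(y\mid a)\ge\tfrac12\sum_i\mathbb E\ln\big(2\pi e(\sigma_i^2+c_{m_i})\big)-o(H). \tag{A3}$$

By data processing, $I(y_i;y_{<i}\mid a)\le I(b_{m_i};y_{<i}\mid a)$. The index $m_i$ can be regarded as the index of the $(k+1)$-th revealed column. Summing over $k$ by the chain rule gives at most the information that $y_{<i}$ carries about $B$ given $a$, which is $O(H)$. The average over $k$ is therefore $O(H/K)=o(1)$. Hence

$$h(y\mid a)\ge\sum_ih(y_i\mid a)-o(H).$$

Now let $m$ be uniform, and let $w,w'$ be independent posterior samples of $b_m-\bar b_m$. By (A2),

$$\mathbb E(w\cdot w')^2=\mathbb E\|C_m\|_F^2\le H/\varepsilon=o(H^2),\qquad \mathbb E(\bar b_m\cdot w)^2\le O(H)\,\mathbb E\|C_m\|_F=o(H^2).$$

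We also have $\mathrm{Var}|b_m|^2=O(H)$ and $|w|^2=|\bar b_m+w|^2-|\bar b_m|^2-2\bar b_m\cdot w$. Consequently $|w|^2/H-c_m$ and $w\cdot w'/H$ both tend to zero in mean.

Let $\chi_a(u)=\mathbb E_w\exp(\mathrm iu\,a\cdot w/\sqrt H)$. Gaussian integration over $a$ gives

$$\mathbb E_a\big|\chi_a(u)-e^{-u^2c_m/2}\big|^2=\mathbb E_{w,w'}e^{-u^2|w-w'|^2/2H}-2e^{-u^2c_m/2}\,\mathbb E_we^{-u^2|w|^2/2H}+e^{-u^2c_m}.$$

This tends to zero in mean for every $u$. Let $\pi$ be the density of $y_i-a\cdot\bar b_{m_i}/\sqrt H$ given $(a,\mathcal D,m_i)$. Fourier inversion, dominated by $e^{-\sigma^2u^2/2}$, shows that the uniform distance between $\pi$ and the density of $\mathcal N(0,\sigma_i^2+c_{m_i})$ tends to zero in mean.

All these densities are bounded by $\pi_0=(2\pi\sigma^2)^{-1/2}$, and the Gaussian variances lie in a compact interval. In $h(\pi)+\ln\pi_0=\int\pi\ln(\pi_0/\pi)$ the integrand is nonnegative. So $h(\pi)$ is bounded below, and it is lower semicontinuous under uniform convergence by Fatou's lemma. This proves (A3). ∎

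### A.4 Evaluation of the determinant

Put $e_m(G)=c_m+\bar b_m^{\mathsf T}G\bar b_m/H$ and $\bar q=1-\mathbb E\,\mathrm{Av}_mc_m$.

**Lemma 6.** *(a) $\mathbb E\Lambda_d(0)\le H\Gamma(\bar q)+O(1)$.*

*(b) Let $0\preceq Q_m\preceq(1+\sigma^2/2)\mathbb 1$, and put*

$$\hat e_m(G)=1-\frac{\operatorname{tr}((\mathbb 1-G)Q_m)}H,\qquad \omega=\sup_{0\preceq G\preceq\mathbb 1}\mathrm{Av}_m\big(\hat e_m(G)-e_m(G)\big)_+ .$$

*Then $\Lambda_d(0)\ge\mathrm{Av}_m\operatorname{tr}\Gamma(Q_m)-O(H\omega+\sqrt H)$.*

*Proof.* Write $G=G_{i-1}(T)$, so that $0\preceq G\preceq\mathbb 1$. The rank-one determinant formula gives

$$\Lambda_i(T)-\Lambda_{i-1}(T)=\mathbb E'\mathrm{Av}_mf_i(e_m(G)). \tag{A4}$$

For $S\succeq0$, the bounds $x-x^2/2\le\ln(1+x)\le x$ give

$$-\tfrac14\|S\|_F^2\le\Lambda_{i-1}(T+S)-\Lambda_{i-1}(T)-\tfrac12\operatorname{tr}(S\,\mathbb E'G)\le0. \tag{A5}$$

(a) Let $\bar Q=\mathrm{Av}_m\bar b_m\bar b_m^{\mathsf T}$. Then $\mathbb E\operatorname{tr}\bar Q=H\bar q$. Since $\bar Q\preceq\mathbb E[BB^{\mathsf T}/M\mid\mathcal D]$, we also have $\mathbb E\|\bar Q\|_F^2=O(H)$.

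Fix $p\in[0,1)$, and put $\Delta_i=\sigma_i^2+1-p\bar q$ and $S_i=\bar Q/(H\Delta_i)$. Bound $f_i$ in (A4) by its tangent at $1-p\bar q$, and apply (A5):

$$\Lambda_i(T)\le\Lambda_{i-1}(T+S_i)+f_i(1-p\bar q)+\frac{\mathrm{Av}_mc_m-1+p\bar q}{2\Delta_i}+\tfrac14\|S_i\|_F^2 .$$

Iterate from $i=d$, $T=0$, and average over $\mathcal D$. Put $r=(\bar q/H)\sum_i\Delta_i^{-1}$. Jensen's inequality gives $\mathbb E\ln\det(\mathbb 1+\sum_iS_i)\le H\ln(1+r)$. Therefore

$$\mathbb E\Lambda_d(0)\le\frac H2[\ln(1+r)-r(1-p)]+Hg(p\bar q)+O(1)\le H[J_{\mathcal N}(p)+g(p\bar q)]+O(1).$$

Minimizing over $p$ proves (a).

(b) The function $\psi_i(G)=\mathrm{Av}_mf_i(\hat e_m(G))$ is concave, with positive semidefinite gradient. Replacing one index $m_j$ changes $G_{i-1}(T)$ by a matrix of rank at most 2 and norm at most 1. By the Efron–Stein inequality, $\hat e_m(G)$ has variance $O(1/H)$ under $\mathbb E'$. Since $f_i$ is increasing and Lipschitz on $[-\sigma^2/2,\infty)$, the right side of (A4) is at least

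$$\psi_i(\mathbb E'G)-O(\omega+H^{-1/2}).$$

Starting from $T_d=0$, define backwards

$$\bar G_i=\mathbb E'G_{i-1}(T_i),\qquad S_i=2\nabla\psi_i(\bar G_i),\qquad T_{i-1}=T_i+S_i,$$

and put $G_*=(\mathbb 1+T_0)^{-1}$. By (A5) and then by concavity of $\psi_i$, up to the error just stated,

$$\Lambda_i(T_i)-\Lambda_{i-1}(T_{i-1})\ge\psi_i(\bar G_i)-\tfrac12\operatorname{tr}(S_i\bar G_i)\ge\psi_i(G_*)-\tfrac12\operatorname{tr}(S_iG_*).$$

Sum over $i$. With $W=\mathbb 1-G_*$, we have $\Lambda_0(T_0)-\frac12\operatorname{tr}(T_0G_*)=\operatorname{tr}J_{\mathcal N}(W)$. Hence

$$\Lambda_d(0)\ge\mathrm{Av}_m\big[\operatorname{tr}J_{\mathcal N}(W)+Hg(\operatorname{tr}(WQ_m)/H)\big]-O(H\omega+\sqrt H).$$

Let $(p_j,u_j)$ and $(q_k,v_k)$ be orthonormal eigenpairs of $W$ and $Q_m$. The matrix with elements $(u_j\cdot v_k)^2$ is doubly stochastic. By concavity of $g$, the bracket is at least

$$\sum_{j,k}(u_j\cdot v_k)^2[J_{\mathcal N}(p_j)+g(p_jq_k)]\ge\sum_k\Gamma(q_k).\qquad∎$$

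### A.5 Upper bound on the mutual information

Fix $\gamma\in[0,\gamma_0]$ and put $r_t=(L-t)\gamma/M$. Write $I_t(r)$ for $I_t(R)$ when every $R_m=r\mathbb 1$. Let $\bar q$ refer to the system with $t$ rows and $r=r_{t+1}$. Lemmas 5 and 6(a) give

$$I_{t+1}(r_{t+1})-I_t(r_{t+1})\le H\Gamma(\bar q)+o(H).$$

By (F1) and (A2),

$$I_t(r_t)-I_t(r_{t+1})\ge H\gamma(1-\bar q)/2-O\big(N/(\varepsilon M^2)\big).$$

Thus $I_{t+1}(r_{t+1})-I_t(r_t)\le H\Gamma^*(\gamma)+o(H)$. Summing over $t$ yields

$$I_L(0)\le N\,i_P(L\gamma/M)+HL\,\Gamma^*(\gamma)+o(N).$$

By (A1), this is the upper bound in Proposition 4.

### A.6 Posterior covariance at a contact point

**Lemma 7.** *Fix $r_*$ and $\beta$. Let $t\le L$ and $\|R_m\|\le r_*$, and let $Q_m$ be deterministic matrices as in Lemma 6(b). Suppose that, uniformly over all tuples $S$ of positive semidefinite matrices,*

$$I_t(R+S)-I_t(R)\ge\tfrac12\sum_m\operatorname{tr}(S_m(\mathbb 1-Q_m))-\beta\sum_m\|S_m\|_F^2-O(H). \tag{A6}$$

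*Then $\mathbb E\omega=o(1)$, uniformly in $t$, $R$ and $Q$.*

*Proof.* Fix $\delta\in(0,1)$. Take an operator-norm $\delta$-net of $\{0\preceq W\preceq\mathbb 1\}$ with at most $(3/\delta)^{H^2}$ elements. Let $\mathcal S$ consist of the tuples with $S_m=\delta W$ for $m\in\mathcal T$ and $S_m=0$ otherwise, where $W$ is in the net and $\mathcal T$ is any set of columns. By (2),

$$\ln|\mathcal S|\le M+H^2\ln(3/\delta)=o(N).$$

We claim that every choice $U\in\mathcal S$ *depending on the data* $\mathcal D$ satisfies

$$\tfrac12\mathbb E\sum_m\operatorname{tr}(U_mC_m)\ge\mathbb E[I_t(R+U)]-I_t(R)-o(N). \tag{A7}$$

On the right, the deterministic function $I_t$ is evaluated at a random argument.

*Step 1: removing the perturbations.* For $S\in\mathcal S$, let $w^S=(S_m^{1/2}b_m+z_m'')_m$, with fresh noise $z''$. Write $\pi_S$ for its conditional densities, and put

$$\jmath_S=\ln\frac{\pi_S(w^S\mid B)}{\pi_S(w^S\mid\mathcal D^0)}.$$

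By (F1), applied to each value of $\mathcal D$, the left side of (A7) is at least

$$I(B;w^U\mid\mathcal D)=\mathbb E\jmath_U-\mathbb E\,\mathrm{KL}\big(\pi_U(\cdot\mid\mathcal D)\,\|\,\pi_U(\cdot\mid\mathcal D^0)\big).$$

The two densities are the images of two posteriors of $B$ under the same channel. By data processing, the last term is at most $I(B;\mathcal D\mid\mathcal D^0)=o(N)$.

*Step 2: continuity of $\jmath_S$.* Let $\Omega$ and $Y$ be the positions and values observed in the first $t$ rows. Let $\xi$ collect $A$, $B$, the noise in $Y$, and the vectors $z_m,z_m''$. It has $O(N)$ independent coordinates. Define

$$\mathcal H_R(\tilde B;z)=\sum_m\Big[\tfrac12\big|R_m^{1/2}(b_m-\tilde b_m)\big|^2+z_m\cdot R_m^{1/2}(b_m-\tilde b_m)\Big].$$

By the Bayes formula, $\jmath_S=F_0-F_S$, where

$$F_S=\ln\sum_{\tilde B}P(\tilde B)\,\pi(Y\mid\tilde B,\Omega)\,e^{-\mathcal H_R(\tilde B;z)-\mathcal H_S(\tilde B;z'')} .$$

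Here $A$ has been integrated out, so $\pi(\cdot\mid\tilde B,\Omega)$ is a centred Gaussian density with covariance at least $\sigma^2\mathbb 1$. Comparing the summands gives, for all $S\in\mathcal S$,

$$|\jmath_S(\xi,\Omega)-\jmath_S(\xi',\Omega)|\le\kappa(|Y|+|Y'|)\,|Y-Y'|+\kappa(\sqrt N+|\xi|+|\xi'|)\,|\xi-\xi'|, \tag{A8}$$

with a constant $\kappa$ independent of $L$.

*Step 3: decoupling the choice $U$.* Apply (F3) conditionally on $\Omega$, to obtain a copy $\xi'$ independent of $(\Omega,U)$. We check that $\mathbb E|Y-Y'|^2=o(N)$.

The noise contributes $o(N)$ by (F3). Repeated positions number $O(H^2)$ on average, and each contributes $O(1)$. At the distinct positions, use

$$\sqrt H\,(x_{lm}-x'_{lm})=(a_l-a_l')\cdot b_m+a_l'\cdot(b_m-b_m').$$

Let $B^{(l)}$ consist of the distinct columns observed in row $l$. An $H\times k$ matrix with independent centred sub-Gaussian elements satisfies $\mathbb E\|\cdot\|^4=O((H+k)^2)$ [22]. By Cauchy–Schwarz and (F3),

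$$\frac1H\mathbb E\sum_l\|B^{(l)}\|^2|a_l-a_l'|^2\le O(\sqrt L)\Big(H\,\mathbb E\sum_j|\xi_j-\xi_j'|^4\Big)^{1/2}=o(N).$$

The second term is treated column by column in the same way, since the number of observations in a column has second moment $O(H^2)$.

Now (A8) gives $\mathbb E\jmath_U=\mathbb E\bar\jmath_U(\Omega)+o(N)$, where $\bar\jmath_S(\Omega)=\mathbb E[\jmath_S\mid\Omega]$. This is a difference of two mutual informations at fixed positions. By (F2), it changes by $O(1)$ when one position changes. A second application of (F3), this time to $\Omega$, replaces $\Omega$ by a copy independent of $U$ at a cost of $o(N)$. For fixed $S$ we have $\mathbb E\jmath_S=I_t(R+S)-I_t(R)+o(N)$. This proves (A7).

*Step 4: conclusion.* Choose $(W,\mathcal T)$ to maximize $\sum_{m\in\mathcal T}\operatorname{tr}(W(\mathbb 1-Q_m-C_m))$. Combine (A6) with (A7), divide by $\delta$, and pass from the net to all $W$. This gives

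$$\mathbb E\sup_{0\preceq W\preceq\mathbb 1}\sum_m\big(\operatorname{tr}(W(\mathbb 1-Q_m-C_m))\big)_+\le O(\delta N)+o(N). \tag{A9}$$

We also have

$$\mathbb E\sup_{0\preceq G\preceq\mathbb 1}\sum_m\big|b_m^{\mathsf T}Gb_m-\operatorname{tr}G\big|\le O(\delta N)+o(N). \tag{A10}$$

To see this, choose the maximizing $G$ in the net, and use (F3) to replace $B$ by a copy independent of $G$. The replacement costs $O(\sqrt N)\,\mathbb E\|B-B'\|_F=o(N)$. After it, each summand has mean $O(\sqrt H)$.

Finally,

$$H\big(\hat e_m(G)-e_m(G)\big)=\operatorname{tr}\big((\mathbb 1-G)(\mathbb 1-Q_m-C_m)\big)+\mathbb E\big[\operatorname{tr}G-b_m^{\mathsf T}Gb_m\,\big|\,\mathcal D\big].$$

By (A9) and (A10), $\mathbb E\omega\le O(\delta)+o(1)$. Since $\delta$ is arbitrary, the lemma follows. ∎

### A.7 Lower bound on the mutual information

**Lemma 8.** *If $b\sim P^{\otimes H}$ and $R\succeq0$, then $I(b;R^{1/2}b+z)\ge\operatorname{tr}i_P(R)$.*

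*Proof.* Follow the path $R(u)=\min(R,u)$ for $u\ge0$. Its derivative is the projection $\Pi_u$ onto the eigenspaces of $R$ with eigenvalue above $u$. Since $R(u)\preceq u\mathbb 1$, (F1) gives $\mathbb E\,\mathrm{Cov}\succeq\mathrm{mmse}_P(u)\mathbb 1$ along the path. The information therefore grows at rate at least $i_P'(u)\operatorname{tr}\Pi_u$. Integrate over $u$. ∎

Fix $0<\eta\le\sigma^2/2$. Because $P$ has finite support, $J_P$ is finite and continuous on $[0,1]$. Choose a finite grid $\mathcal Q\subset[0,1]$ containing 0 and 1, such that $J_P$ changes by at most $\eta$ between neighbouring points. Put $\beta=\eta^{-1}\ln|\mathcal Q|$ and

$$\phi_t(r)=-\frac1\beta\ln\sum_{q\in\mathcal Q}\exp\Big\{-\beta\Big[J_P(q)+\frac r2(1-q-\eta)+\frac tM\Gamma(q)\Big]\Big\}.$$

Let $q_t(r)$ be the mean of $q$ under the weights in this sum. Then

$$\phi_t'(r)=\tfrac12(1-q_t(r)-\eta),\qquad|\phi_t''|\le\beta,\qquad\phi_{t+1}(r)-\phi_t(r)\le\Gamma(q_t(r))/M. \tag{A11}$$

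The last inequality uses concavity of $\phi_t$ in $t$, followed by concavity of $\Gamma$. Rounding the minimizer in (3) up to the grid shows that $\phi_0\le i_P+\eta$.

Consider

$$D_t(R)=I_t(R)-\sum_m\operatorname{tr}\phi_t(R_m).$$

As $r\to\infty$, $q_t(r)\to1$ uniformly in $L$ and $t\le L$. So $\phi_t$ decreases beyond some $r_*$ independent of $L$. Replacing $R_m$ by $\min(R_m,r_*)$ cannot increase $D_t$. Hence $D_t$ attains its minimum over all positive semidefinite tuples at a point with $\|R_m\|\le r_*$. Lemma 8 gives $\min D_0\ge-\eta N$.

Let $R$ be such a minimizer of $D_{t+1}$. By (F2), $|D_{t+1}-D_t|=O(H)$ uniformly, so $R$ minimizes $D_t$ up to $O(H)$. The function $\phi_t(r)+\beta r^2$ is convex, and therefore so is its trace as a function of a matrix. The tangent inequality for this trace function shows that (A6) holds with

$$Q_m=q_t(R_m)+\eta\mathbb 1 .$$

Lemmas 5, 6(b) and 7, followed by (A11), now give

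$$I_{t+1}(R)-I_t(R)\ge\mathrm{Av}_m\operatorname{tr}\Gamma(Q_m)-o(H)\ge\sum_m\operatorname{tr}(\phi_{t+1}-\phi_t)(R_m)-\gamma_0\eta H-o(H).$$

Thus $\min D_{t+1}\ge\min D_t-\gamma_0\eta H-o(H)$. Sum over $t$, and use $D_L(0)\ge\min D_L$:

$$I_L(0)\ge N\phi_L(0)-\eta N-\gamma_0\eta HL-o(N).$$

By the choice of $\beta$,

$$N\phi_L(0)\ge H\min_{0\le q\le1}[MJ_P(q)+L\Gamma(q)]-\eta N.$$

Let $L\to\infty$ and then $\eta\to0$. This proves Proposition 4, and with it Theorem 1(i). ∎

### A.8 Evaluation of the completion error

We return to a general $P$ and to the mask of section 2. Order the $LM$ positions uniformly at random, so that the first $n$ are observed and $\mathcal E_L$ is the error at position $n+1$. The observations are independent given $(A,B)$, and the positions are exchangeable. Hence successive observations with the same noise variance have nonincreasing information gains.

*Lower bound.* The gain from position $n+1$, with variance $\sigma^2$, is at most $\frac12\ln(1+\mathcal E_L/\sigma^2)$. It is at least the average gain over positions $n+1,\dots,\lfloor\tau_+HL\rfloor$. This average converges to

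$$\frac{\Phi_P(\tau_+)-\Phi_P(\tau)}{\tau_+-\tau}\ge\frac12\ln\Big(1+\frac{1-p_+q_+}{\sigma^2}\Big),$$

where we used $(p_+,q_+)$ as a trial point at $\tau$. So $\liminf\mathcal E_L\ge1-p_+q_+$.

*Upper bound.* Add noise to the observations after position $\lfloor\tau_-HL\rfloor$, raising their variance to $s^2$. This cannot reduce the error at position $n+1$. By (F1), the gain from then observing that position with variance $s^2$ is at least

$$\frac{\mathcal E_L}{2s^2}-\frac{\mathbb Ex_{11}^4}{4s^4},\qquad\text{where}\quad\mathbb Ex_{11}^4=3\,\mathbb E|b_1|^4/H^2=O(1).$$

This gain is at most the average gain of the degraded observations. Apply Proposition 4 with $\tau_1=\tau_-$ and $\tau_2=\tau-\tau_-$, and use the trial point $(p_-,q_-)$. The limit of that average is at most

$$\frac12\ln\Big(1+\frac{1-p_-q_-}{s^2}\Big)\le\frac{1-p_-q_-}{2s^2}.$$

Letting $s\to\infty$ gives $\limsup\mathcal E_L\le1-p_-q_-$. This proves (ii).

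Finally, $\Phi_P$ is a minimum of affine functions of $\tau$. It is therefore concave, and every minimizer supplies the supergradient $\frac12\ln(1+(1-pq)/\sigma^2)$. At a point of differentiability the supergradient is unique, and the supergradients at $\tau_\pm$ converge to it as $\tau_\pm\to\tau$. Together with (ii), this proves (iii). ∎
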